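# Joint Normality of Wavelet Variance M-Estimators: a Short Proof and its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the joint asymptotic normality of the wavelet variance M-estimator of Guerrier and Molinari (2016). The estimating equation is linearized by an exact identity, and the central limit theorem for the scores is derived from the fact that they are bounded below. No limit theorem for dependent data is quoted, and no second derivative or moment beyond the fourth is needed. The proof covers every dimension, every fixed set of scales, and sets of scales that grow slowly enough. The original statements also allow prescribed rates of growth, and we show that this part is false: under their conditions, no rate is valid for all processes.

**Keywords and phrases:** Robust Scale Estimation, Random Fields, Strong Mixing, Newman's Inequality, Diverging Number of Scales.

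## 1. Introduction

The Wavelet Variance (WV) describes how the variability of a time series or random field is distributed over scales. Its standard estimator was studied by Percival (1995) and Serroukh et al. (2000). Procedures that combine several scales, such as the method of wavelet moments of Guerrier et al. (2013), require the joint distribution of the estimates. Guerrier and Molinari (2016), hereafter GM, embed the standard estimator in a family of M-estimators with robust members. Their main result, Theorem 3.2, asserts that these estimators are jointly asymptotically normal when the number $J$ of scales is fixed or diverges. Their Theorems 3.1 and 3.3 are its single-scale and untruncated versions.

The aim of this paper is to prove these results as simply as possible, in the range where they are true.

- For fixed $J$, one argument gives all three theorems. Apart from textbook probability, it uses only the covariance inequality for bounded mixing variables. GM's second-derivative condition is not needed, so Huber's function is included. The conclusion extends to $J\to\infty$ at a rate that depends on the process.
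- For growing $J$, the statements as printed cannot be proved. GM's Theorem 3.2 fails for Gaussian white noise. Moreover, for every prescribed sequence $J\to\infty$ there is a process which satisfies all the conditions and violates the conclusion. This refutes their Theorem 3.3 and shows that the dependence of the rate on the process is unavoidable.

Section 2 sets out the notation. Section 3 states the conditions and results and compares them with earlier work, and Section 4 concludes. Appendix A contains the whole proof of the theorem, and Appendix B the general counterexample.

## 2. Wavelet Variance on a Lattice

A random field $(X_k)_{k\in\mathbb Z^D}$ is observed on a grid with sides $K_1,\dots,K_D$ and $N=\prod_dK_d$ points, where $\min_dK_d\to\infty$. We use the following notation.

- A *box* $B$ is a product of $D$ integer intervals, and $|B|$ is its number of sites. We write $B\to\infty$ when its shortest side diverges.
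- $\mathcal J\subset\mathbb N_+^D$ is a set of $J$ scales, and $\mathbf W_k=(W_{k,j})_{j\in\mathcal J}$ is the vector of wavelet coefficients at site $k$.
- $\nu_j^2=\operatorname{var}(W_{k,j})$ is the WV at scale $j$, and $\boldsymbol\nu=(\nu_j^2)_{j\in\mathcal J}$.
- $\mathcal K_j=\prod_d\{1,\dots,K_d-L_{j_d}+1\}$ indexes the observed coefficients at scale $j$, where $L_{j_d}$ is the filter length.
- $\mathcal K_*$ is the largest cube $\{1,\dots,n\}^D$ contained in every $\mathcal K_j$, and $M_*=|\mathcal K_*|$.

The M-estimator of $\nu_j^2$ on a box $B$ is a solution in $v$ of

$$
\sum_{k\in B}\psi(W_{k,j},v)=0,\qquad \psi(w,v)=\omega^2\!\left(w/\sqrt v;\,v,c\right)\frac{w^2}{v}-a(v,c). \tag{2.1}
$$

Here $\omega$ is a weight function, $c$ a tuning constant and $a$ a consistency correction. The definition presupposes that a measurable solution exists with probability tending to one. The choice $B=\mathcal K_j$ gives GM's estimator $\hat{\boldsymbol\nu}$, and $B=\mathcal K_*$ gives its truncated version $\bar{\boldsymbol\nu}$. When $\omega=a=1$ we obtain the standard estimator, the mean of the squared coefficients.

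The only feature of the formula for $\psi$ that enters our proof is

$$
\psi(w,v)\ge-a(v,c)\quad\text{for all }w. \tag{2.2}
$$

## 3. Asymptotic Properties of the M-Estimator

Define the scores and their sums by

$$
Y_k=\big(\psi(W_{k,j},\nu_j^2)\big)_{j\in\mathcal J},\qquad Z_B=\sum_{k\in B}Y_k .
$$

For $r\ge0$, let $\alpha(r)$ be the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over $d\le D$, $E\in\sigma(\mathbf W_k:k_d\le0)$ and $F\in\sigma(\mathbf W_k:k_d\ge r)$. The conditions below are those of GM, with their numbering, made precise as explained in Remark 3.1. They are imposed for each $j\in\mathcal J$.

**(C1)** $\nu_j^2$ is interior to a compact interval $I_j\subset(0,\infty)$, in which (2.1) is solved.

**(C2)** The only zero of $v\mapsto\mathbb E[\psi(W_{0,j},v)]$ in $I_j$ is $\nu_j^2$.

**(C3)** $(Y_k)$ has a positive definite spectral density $\mathbf S$ at frequency zero, in the sense that $\operatorname{var}(Z_B)/|B|$ is bounded over all boxes and tends to $\mathbf S$ as $B\to\infty$.

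**(C4)** $(\mathbf W_k)$ is strictly stationary and $\sum_{k\in\mathbb Z^D}\alpha(|k|_\infty)^{\delta/(2+\delta)}<\infty$ for some $\delta>0$.

**(C5)** $\mathbb E[W_{0,j}]=0$ and $\mathbb E[W_{0,j}^4]<\infty$.

**(C6)** $\psi(w,\cdot)$ is Bouligand-differentiable, that is, it has finite one-sided derivatives. The function in (C2) has a derivative $-m_j\ne0$ at $\nu_j^2$.

GM speak of *the* solution of (2.1), and their proof takes $\psi$ to be bounded, although they also apply the result to the standard estimator. To cover both uses, we allow either of the following settings.

**(S1)** $\mathbb E\big[\sup_{v\in I_j\setminus\{\nu_j^2\}}|\psi(W_{0,j},v)-\psi(W_{0,j},\nu_j^2)|/|v-\nu_j^2|\big]<\infty$, and any solution in $I_j$ is chosen.

**(S2)** $\psi$ is bounded on $\mathbb R\times I_j$, and the solution is unique with probability tending to one.

Setting (S1) holds automatically for the standard, Huber and Tukey estimators. For each of them $\psi+a$ is a Lipschitz function of $w^2/v$, so the quotient is at most a constant times $1+W_{0,j}^2$.

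**Remark 3.1.** *GM leave several points implicit, and we read them as follows.*

- *The compact parameter set comes from their discussion of (C1). Their limit is defined only if $m_j\neq0$ and $\mathbf S$ is invertible.*
- *They write $m_j=\mathbb E[-\partial\psi/\partial v]$. This agrees with (C6) whenever derivative and expectation commute, in particular under (S1).*
- *By Fejér's theorem, the bound and limit in (C3) hold if the spectral density is bounded and continuous at zero. For $D=1$ continuity at zero suffices, and for bounded $\psi$ they follow from (C4).*
- *They do not define their mixing coefficient. We impose it on the vector $\mathbf W_k$, as their application of Denker (1986) to a function of all scales requires. For the Haar filter it suffices to impose (C4) at the first scale, of which all other scales are finite filters. For any filter it suffices to impose it on $(X_k)$.*

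GM further assume **(C7)**, that $J/\sqrt{M_*}\to0$, and **(C8)**, that $\psi$ is twice Bouligand-differentiable. We use neither. Put $\mathbf M=\operatorname{diag}(m_j)$ and $\boldsymbol\Sigma=\mathbf M^{-1}\mathbf S\mathbf M^{-1}$, and let $\Phi$ be the standard normal distribution function.

**Theorem 3.1.** *Fix $\mathcal J$, and assume (C1) to (C6) together with (S1) or (S2). Let $B\to\infty$, and let $B_j\supset B$ be boxes with $|B_j|/|B|\to1$. If $\hat v_j$ solves (2.1) on $B_j$ and $\hat{\boldsymbol v}=(\hat v_j)_{j\in\mathcal J}$, then*

$$
\sqrt{|B|}\,(\hat{\boldsymbol v}-\boldsymbol\nu)\xrightarrow{\ \mathcal D\ }\mathcal N(\mathbf 0,\boldsymbol\Sigma)
$$

*and*

$$
\sup_{\|\boldsymbol s\|=1}\ \sup_{x\in\mathbb R}\Big|\mathbb P\Big(\sqrt{|B|}\,\boldsymbol s^T\boldsymbol\Sigma^{-1/2}(\hat{\boldsymbol v}-\boldsymbol\nu)\le x\Big)-\Phi(x)\Big|\to0. \tag{3.1}
$$

Appendix A gives the proof. Taking $B=B_j=\mathcal K_*$ yields GM's Theorem 3.2 for fixed $J$. Taking $B_j=\mathcal K_j$ and $B=\bigcap_j\mathcal K_j$ yields the result for $\hat{\boldsymbol\nu}$. The latter is their Theorem 3.1 when $J=1$, and the conclusion of their Theorem 3.3 for fixed $J$ when $D=1$. A growing number of scales is then obtained by diagonalization.

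**Corollary 3.1.** *Suppose that the hypotheses of Theorem 3.1 hold for every finite set of scales. Then there are integers $n_N\to\infty$ such that (3.1) holds for $\bar{\boldsymbol\nu}$ and $\hat{\boldsymbol\nu}$, uniformly over all nonempty $\mathcal J\subset\{1,\dots,n_N\}^D$.*

The restriction on growth cannot be replaced by (C7). The vector $\boldsymbol s\in\mathbb R^J$ necessarily changes with $J$, and GM require only that it have norm one. For $D=1$ we may thus take $\boldsymbol s=\boldsymbol\Sigma^{1/2}\boldsymbol e_J/\sqrt{\Sigma_{JJ}}$, where $\boldsymbol e_J$ is the last coordinate vector. Since $\bar\nu_J^2=\hat\nu_J^2$, the statistics in their Theorems 3.2 and 3.3 both become

$$
T_N=\sqrt{M_*/\Sigma_{JJ}}\;(\bar\nu_J^2-\nu_J^2). \tag{3.2}
$$

**Example 3.1.** *Take Gaussian white noise, the Haar filter and the standard estimator. Let $N=2^{J+1}$, which is GM's default choice of $J$, and put $L=2^J$, so that $M_*=L+1$. Conditions (C1) to (C8) hold; the invertibility of $\boldsymbol\Sigma$ follows as in Appendix B. The coefficients at scale $J$ have autocorrelation $\rho(k)=1-3|k|/L$ for $|k|\le L/2$. Hence $\rho(k)\ge1/2$ for at least $L/6$ lags, and*

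$$
\Sigma_{JJ}=2\nu_J^4\sum_k\rho(k)^2\ge\nu_J^4L/12 .
$$

*As $\bar\nu_J^2\ge0$, we always have $T_N\ge-\sqrt{12(L+1)/L}>-5$. Therefore $T_N$ is not asymptotically standard normal.*

This example uses filters whose length is comparable to $N$. The next result, proved in Appendix B, shows that no slower rate repairs the statement.

**Proposition 3.1.** *Let $D=1$, and use the Haar filter and the standard estimator. Let $J_N\to\infty$ be any integers with $2^{J_N}\le N/2$. There is a stationary, geometrically mixing process which satisfies (C1) to (C6), (C8) and (S1) for every finite set of scales, and for which $T_N\to0$ in probability along a subsequence when $J=J_N$.*

Condition (C7) holds for all such sequences. They include those of GM's Theorem 3.3, where $2^{J_N}$ is a power of $N$ with exponent below $1/2$.

### *3.1. Comparison with earlier proofs*

GM first obtain consistency from general theorems on M-estimators. They then use a mean value expansion and the criterion of Denker (1986) at each scale. Joint normality takes a second-order expansion under (C8) and a further central limit theorem for the derivative of $\psi$. A separate comparison theorem passes from $\bar{\boldsymbol\nu}$ to $\hat{\boldsymbol\nu}$. When $J$ grows, that argument adds remainders whose constants depend on the scale, and it applies a theorem for one stationary sequence to a triangular array. This explains how the counterexamples can occur.

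In our proof, the identity (A-7) gives consistency, the rate and the linearization at once under (S1), and a change of sign does so under (S2). One inequality gives the central limit theorem for all scales and dimensions. The passage to $\hat{\boldsymbol\nu}$ reduces to the variance bound (A-3).

The closest later result that we know is Theorem 2.1 of Guerrier et al. (2022). It treats fixed $J$, $D=1$ and bounded $\psi$, using an expansion and the theory of functional dependence in place of (C4). Kouamo et al. (2010) treat other robust scale estimators at finitely many coarse scales of a Gaussian time series.

Quoting the classical mixing theorems of Ibragimov (1962) or Bolthausen (1982) would not suffice for Theorem 3.1. They require $2+\delta$ moments of the score. For the standard estimator this means $4+2\delta$ moments of the coefficients, as in Serroukh et al. (2000), whereas (C5) gives four. Herrndorf (1983) showed that second moments are insufficient in general, however fast the mixing. The lower bound (2.2) is what removes this obstacle.

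Several ingredients are borrowed. Bounding the failure of characteristic functions to factorize by a covariance, and then comparing with independent blocks, is the method of Newman (1980) for associated fields. Leaving a gap between blocks is Bernstein's device. Difference quotients and changes of sign are classical tools for M-estimators (Huber, 1964; Serfling, 1980, Chapter 7), as is the uniform law of large numbers (Jennrich, 1969). Superposing increasingly rare components, as in Appendix B, is a familiar source of counterexamples under mixing (see Herrndorf, 1983). The step that we have not seen elsewhere is Lemma A.1, in which mixing and a lower bound replace association.

## 4. Conclusion

The joint normality of WV M-estimators follows from an elementary linearization and one inequality for scores that are bounded below. It holds for each fixed set of scales and for sufficiently slow growth. A statement with a prescribed growth rate needs assumptions that are uniform across scales, which (C1) to (C8) do not provide.

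## Appendix A: Proofs

The letter $C$ and the $O(\cdot)$ terms involve constants that do not depend on the boxes. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $|\cdot|_p$ for the $\ell^p$ norm of a vector.

Let $\xi$ and $\zeta$ be real functions of $(\mathbf W_k)$ on two coordinate half-spaces at distance $r$. The covariance inequality (Ibragimov, 1962; Hall and Heyde, 1980, Theorem A.5) states that

$$
|\operatorname{cov}(\xi,\zeta)|\le4\alpha(r)\|\xi\|_\infty\|\zeta\|_\infty. \tag{A-1}
$$

Truncating $\zeta$ at level $\lambda$ gives the bound $\|\xi\|_\infty(4\alpha(r)\lambda+2\|\zeta\|_2^2/\lambda)$. Optimizing in $\lambda$, we get

$$
|\operatorname{cov}(\xi,\zeta)|\le C\alpha(r)^{1/2}\|\xi\|_\infty\|\zeta\|_2. \tag{A-2}
$$

This extends to complex variables, with $\operatorname{cov}(\xi,\zeta)=\mathbb E[\xi\zeta]-\mathbb E[\xi]\mathbb E[\zeta]$. Finally, the difference of two boxes $A\subset B$ is a disjoint union of at most $2D$ boxes, so (C2) and (C3) give

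$$
\mathbb E|Z_B-Z_A|_1^2\le C(|B|-|A|). \tag{A-3}
$$

### *A.1. Normality of the Scores*

Let $\varphi_B(u)=\mathbb E[\exp(iu^TZ_B)]$, and let $V_B$ be the sum of the coordinates of $Z_B$.

**Lemma A.1.** *There is $\gamma>0$ with the following property. If a box $B$ is cut across a longest side into boxes $B'$ and $B''$, then for all $u\in\mathbb R^J$,*

$$
|\varphi_B(u)-\varphi_{B'}(u)\varphi_{B''}(u)|\le|u|_\infty^2\Big(\operatorname{cov}(V_{B'},V_{B''})+C|B|^{1-\gamma}\Big).
$$

*Proof.* Put $\theta=\delta/(2+\delta)$ and fix $\beta\in(\theta,1)$. Since $\alpha$ is nonincreasing, (C4) gives $\alpha(r)\le Cr^{-D/\theta}$. Let $n=|B|$, let $\ell\ge n^{1/D}$ be the longest side, and let $g=\lceil\ell^\beta\rceil$. With $2\gamma=\min\{(1-\beta)/D,\ \beta/\theta-1\}$ we have

$$
g/\ell\le Cn^{-2\gamma},\qquad n\alpha(g)\le Cn^{-2\gamma}. \tag{A-4}
$$

Remove from $B''$ the $g$ layers nearest to the cut, and call the remaining, possibly empty, box $A$. At most $ng/\ell$ sites are removed.

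By (2.2), there is $a>0$ such that all coordinates of $Y_k$ are at least $-a$. Obtain $U'$ and $U''$ from $Z_{B'}$ and $Z_A$ by replacing each coordinate $x$ with $\min(x,an)$. Their coordinates lie in $[-an,an]$, and the vectors $Z_{B'}-U'$ and $Z_A-U''$ are *nonnegative*. Let $R'$ and $R''$ be the coordinate sums of these two vectors. Since $(x-an)_+\le\min\{|x|,\,x^2/(an)\}$, (C3) shows that $R'$ and $R''$ have $L^2$ norm $O(\sqrt n)$ and mean $O(1)$.

Let $f:\mathbb R^J\to\mathbb C$ satisfy $f(0)=0$ and $|f(x)-f(y)|\le|x-y|_1$. Put

$$
\Delta'=f(Z_{B'})-f(U'),\qquad\Delta''=f(Z_A)-f(U''),
$$

so that $|\Delta'|\le R'$ and $|\Delta''|\le R''$. By bilinearity,

$$
\begin{aligned}
\operatorname{cov}\big(f(Z_{B'}),f(Z_{B''})\big)-\mathbb E[\Delta'\Delta'']
={}&\operatorname{cov}\big(f(Z_{B'}),f(Z_{B''})-f(Z_A)\big)+\operatorname{cov}\big(f(U'),f(Z_A)\big)\\
&+\operatorname{cov}\big(\Delta',f(U'')\big)-\mathbb E[\Delta']\,\mathbb E[\Delta''].
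\end{aligned}
$$

The first term on the right is $O(n\sqrt{g/\ell})$ by the Cauchy–Schwarz inequality and (A-3). The next two are $O(n\sqrt{n\alpha(g)})$ by (A-2), and the last is $O(1)$. By (A-4), uniformly in $f$,

$$
\operatorname{cov}\big(f(Z_{B'}),f(Z_{B''})\big)=\mathbb E[\Delta'\Delta'']+O(n^{1-\gamma}). \tag{A-5}
$$

We apply this twice. For $f(x)=\sum_jx_j$ we have $\Delta'=R'$ and $\Delta''=R''$, so

$$
\mathbb E[R'R'']=\operatorname{cov}(V_{B'},V_{B''})+O(n^{1-\gamma}).
$$

For $f(x)=(e^{iu^Tx}-1)/|u|_\infty$ with $u\neq0$, the left side of (A-5) is $(\varphi_B-\varphi_{B'}\varphi_{B''})(u)/|u|_\infty^2$, while $|\mathbb E[\Delta'\Delta'']|\le\mathbb E[R'R'']$. The lemma follows. □

**Lemma A.2.** *As $B\to\infty$, $Z_B/\sqrt{|B|}$ converges in distribution to $\mathcal N(\mathbf 0,\mathbf S)$.*

*Proof.* Fix a cube $Q$ of side $b$, and suppose first that the sides of $B$ are multiples of $b$. Cut $B$ across a longest side, at a multiple of $b$ and as evenly as possible. Repeat on the pieces until only translates of $Q$ remain. Each piece has at most $2/3$ of the volume of its parent.

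Apply Lemma A.1 to every box $A$ that is cut. The errors add, because characteristic functions have modulus at most one. The covariances telescope, because

$$
2\operatorname{cov}(V_{A'},V_{A''})=\operatorname{var}(V_A)-\operatorname{var}(V_{A'})-\operatorname{var}(V_{A''}).
$$

The remainders are bounded by a geometric series:

$$
\sum_A|A|^{1-\gamma}=\sum_{k\in B}\sum_{A\ni k}|A|^{-\gamma}\le|B|\,|Q|^{-\gamma}\sum_{i\ge1}(2/3)^{i\gamma}.
$$

Taking $u=t/\sqrt{|B|}$ for a fixed $t\in\mathbb R^J$, we obtain

$$
\Big|\varphi_B(u)-\varphi_Q(u)^{|B|/|Q|}\Big|\le|t|_\infty^2\left(\frac{\operatorname{var}(V_B)}{2|B|}-\frac{\operatorname{var}(V_Q)}{2|Q|}+C|Q|^{-\gamma}\right).
$$

Put $\mathbf S_b=\operatorname{var}(Z_Q)/|Q|$. The central limit theorem for independent copies of $Z_Q$ gives $\varphi_Q(u)^{|B|/|Q|}\to\exp(-t^T\mathbf S_bt/2)$. Hence

$$
\limsup_{B\to\infty}\Big|\varphi_B\big(t/\sqrt{|B|}\big)-e^{-t^T\mathbf S_bt/2}\Big|\le C|t|_\infty^2\big(\|\mathbf S-\mathbf S_b\|+|Q|^{-\gamma}\big). \tag{A-6}
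$$

For a general box, rounding the sides down to multiples of $b$ changes the normalized sum by $o(1)$ in $L^2$, by (A-3). Thus (A-6) holds for all $B\to\infty$. Letting $b\to\infty$ and using (C3) completes the proof. □

### *A.2. Linearization of the Estimator*

Fix a scale and drop its index. Write $v_0=\nu_j^2$ and $n=|B|$, and let a bar denote an average over $k\in B$. By Lemma A.2, $\sqrt n\,\bar\psi(v_0)=O_p(1)$.

**Lemma A.3.** *If $\hat v$ solves (2.1) on $B\to\infty$, then $\sqrt n\,(\hat v-v_0)=\sqrt n\,\bar\psi(v_0)/m+o_p(1)$.*

*Proof under (S1).* Define

$$
q(w,v)=\frac{\psi(w,v_0)-\psi(w,v)}{v-v_0}.
$$

By (C6), $q(w,\cdot)$ extends continuously to each of the two closed intervals into which $v_0$ divides $I$. At $v_0$ either value may be used. By dominated convergence, $\mu(v)=\mathbb E[q(W_0,v)]$ is continuous on $I$, with $\mu(v_0)=m$. It has no zero by (C2) and (C6), so it is bounded away from zero. The estimating equation reads exactly

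$$
(\hat v-v_0)\,\bar q(\hat v)=\bar\psi(v_0). \tag{A-7}
$$

It therefore suffices to show that $\sup_I|\bar q-\mu|\to0$ in probability. Indeed, (A-7) then gives $\hat v-v_0=O_p(n^{-1/2})$, so $\bar q(\hat v)\to m$ in probability, and (A-7) gives the lemma.

By (A-1) and (C4), the average of a bounded function of $W_k$ has variance $O(1/n)$. By truncation, the average of any integrable function converges in $L^1$ to its mean. On either closed interval, put $\kappa_\eta(w)=\sup_{|v-v'|\le\eta}|q(w,v)-q(w,v')|$. Apply this law of large numbers to $\kappa_\eta$, and to $q(\cdot,v)$ for $v$ in a finite $\eta$-net. This gives

$$
\sup|\bar q-\mu|\le2\,\mathbb E[\kappa_\eta(W_0)]+o_p(1).
$$

The expectation tends to zero with $\eta$ by dominated convergence. □

*Proof under (S2).* Let $G(t)=\sqrt n\,\bar\psi(v_0+t/\sqrt n)$, which is continuous in $t$. For fixed $t$, the variables $d_k=\psi(W_k,v_0+t/\sqrt n)-\psi(W_k,v_0)$ are uniformly bounded and tend to zero. By (A-1), (C4) and dominated convergence,

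$$
\operatorname{var}\big(G(t)-G(0)\big)\le\sum_{k\in\mathbb Z^D}|\operatorname{cov}(d_0,d_k)|\to0.
$$

Also $\mathbb E[G(t)-G(0)]\to-mt$ by (C6). Thus $G(t)=m(\tau-t)+o_p(1)$, where $\tau=G(0)/m=O_p(1)$, and this holds simultaneously on any finite grid.

Take a sufficiently long grid of mesh $\varepsilon$. For large $n$, with probability as close to one as desired, $G$ has opposite signs at a grid point of $[\tau-2\varepsilon,\tau-\varepsilon]$ and a grid point of $[\tau+\varepsilon,\tau+2\varepsilon]$. Its unique zero $\sqrt n\,(\hat v-v_0)$ then lies within $2\varepsilon$ of $\tau$. □

### *A.3. Joint Normality*

*Proof of Theorem 3.1.* Apply Lemma A.3 on each $B_j$, and use (A-3) to replace $B_j$ by $B$. This gives

$$
\sqrt{|B|}\,(\hat{\boldsymbol v}-\boldsymbol\nu)=\mathbf M^{-1}Z_B/\sqrt{|B|}+o_p(1),
$$

and Lemma A.2 yields the first assertion. Any sequence of unit vectors has a convergent subsequence. Along it, the statistic in (3.1) tends in distribution to $\mathcal N(0,1)$, and the distribution functions converge uniformly because $\Phi$ is continuous. This proves (3.1). □

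*Proof of Corollary 3.1.* Let $\epsilon_N(n)$ be the maximum of the left side of (3.1) over both estimators and all nonempty $\mathcal J\subset\{1,\dots,n\}^D$. For each $n$ it tends to zero by Theorem 3.1. Choose $N_1<N_2<\cdots$ such that $\epsilon_N(n)\le1/n$ for $N\ge N_n$, and set $n_N=\max\{n:N_n\le N\}$. □

## Appendix B: Failure of Every Prescribed Growth Rate

*Proof of Proposition 3.1.* We add to white noise a sequence of rare plateaus. They keep $\Sigma_{JJ}$ away from zero, although those responsible are almost never present in the sample.

*Construction.* Choose $N_1<N_2<\cdots$ such that $j_i=J_{N_i}\ge1$ satisfies $j_{i+1}\ge j_i+i$. Put $\ell_i=2^{j_i}$ and $p_i=2^{-N_i}\le4^{-\ell_i}$. Let $\eta_t^{(i)}$ take each of the values $\pm x_i$ with probability $p_i/2$ and be zero otherwise, where $p_ix_i^4=\ell_i^{-2}$. Its variance is $\sqrt{p_i}/\ell_i$, and its fourth cumulant is

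$$
c_i=(1-3p_i)\ell_i^{-2}\in[\ell_i^{-2}/2,\ \ell_i^{-2}].
$$

Let $X_t^{(0)}$ be standard normal, take all these variables independent, and set

$$
X_t^{(i)}=\sum_{l=0}^{\ell_i-1}\eta^{(i)}_{t-l}\quad(i\ge1),\qquad X_t=\sum_{i\ge0}X_t^{(i)} .
$$

For $i\ge1$, $X_t^{(i)}$ has variance $\sqrt{p_i}$ and fourth cumulant at most $1/\ell_i$. The series therefore converges almost surely and in $L^4$. Its spectral density $f$ on $[-1/2,1/2]$ satisfies $1\le f\le1+\sum_i\ell_i\sqrt{p_i}\le3$.

*The conditions.* For $r\ge1$, the sequence $(X_t)_{t\ge r}$ involves a variable $\eta_s^{(i)}$ with $s\le0$ only if $\ell_i>r$. Setting these variables to zero makes it independent of $(X_t)_{t\le0}$, and changes it with probability at most $\sum_{\ell_i>r}\ell_ip_i\le2^{-r}$. The mixing coefficient of $(X_t)$ is thus at most $2^{1-r}$, which gives (C4). All the other conditions except (C3) are immediate for $\psi(w,v)=w^2/v-1$.

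The Haar filter $h_j$ consists of $2^{j-1}$ entries $2^{-j}$ followed by $2^{j-1}$ entries $-2^{-j}$. Its transfer function satisfies $|H_j|\le1$ and $\int|H_j|^2=2^{-j}$. Let $g_{ij}=h_j*\mathbf 1_{[0,\ell_i)}$ and $e_{ij}=\sum_lg_{ij}(l)^2$. Then

$$
e_{ij}\le2^{j+1},\qquad e_{ij}\le\ell_i^2\,2^{-j},\qquad e_{ij_i}\ge\sum_{l=1}^{\ell_i/2}(l/\ell_i)^2\ge\ell_i/24 . \tag{B-1}
$$

The first bound holds because $|g_{ij}|\le1$ and $h_j$ sums to zero, so that $g_{ij}$ has at most $2^{j+1}$ nonzero entries. The second is the triangle inequality. The third uses the first $\ell_i/2$ entries.

The covariance of $W_{0,j}^2$ and $W_{k,j'}^2$ equals $2\operatorname{cov}(W_{0,j},W_{k,j'})^2$ plus a fourth cumulant. That cumulant is $\sum_ic_i\sum_lg_{ij}(l)^2g_{ij'}(l+k)^2$, up to a fixed shift of $k$. All terms are nonnegative, and summing over $k$ gives

$$
\Sigma_{jj'}=2\int|H_j|^2|H_{j'}|^2f^2+\sum_{i\ge1}c_i\,e_{ij}e_{ij'} . \tag{B-2}
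$$

This is finite by (B-1). The functions $|H_j|^2$ are trigonometric polynomials of distinct degrees, so they are linearly independent. The first term in (B-2) is therefore a positive definite matrix, and the second is positive semidefinite. This proves (C3).

*The statistic.* Take $N=N_i$ and $J=j_i$. By (B-1) and (B-2),

$$
\Sigma_{JJ}\ge c_i(\ell_i/24)^2\ge1/1152 .
$$

Let $\tilde v_i$ be the standard estimator at scale $J$ computed from $\sum_{r<i}X^{(r)}$ in place of $X$. It differs from $\bar\nu_J^2$ with probability at most $\sum_{r\ge i}(N_i+\ell_r)p_r$, which tends to zero. Since $|H_J|\le1$,

$$
0\le\nu_J^2-\mathbb E[\tilde v_i]\le\sum_{r\ge i}\sqrt{p_r}=o(N_i^{-1/2}).
$$

Finally, apply (B-2) to the truncated process. Its squared coefficients have nonnegative covariances, so the second bound in (B-1) gives

$$
M_*\operatorname{var}(\tilde v_i)\le\frac{18}{\ell_i}+\sum_{1\le r<i}\frac{\ell_r^2}{\ell_i^2}\to0 .
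$$

Hence $\sqrt{M_*}(\bar\nu_J^2-\nu_J^2)\to0$ in probability while $\Sigma_{JJ}$ stays bounded away from zero. By (3.2), $T_{N_i}\to0$ in probability. □
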